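# Single Proxy Control for the Average Treatment Effect under Selection on Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative control outcome that proxies the treatment-free potential outcome identifies the effect of treatment on the treated. Park, Richardson and Tchetgen Tchetgen (2024), who established this, note that the population average treatment effect (ATE) remains unidentified, and suggest assuming rank preservation or finding a second proxy. We show that neither is needed when units select into treatment on their gains, as in a generalized Roy model with a known link function and unknown utility and cost. Both potential outcomes are then confounders, yet one proxy identifies their entire joint distribution, and hence the ATE and the fraction harmed. No instrument or parametric outcome model is used. For laws with densities bounded above and below, we also determine exactly which restrictions on the treatment mechanism allow one proxy to identify the ATE. Selection on gains is a maximal such restriction, and it adds no testable implication. For the logistic link, the solution is a positive eigenfunction of an identified operator, and we construct an estimator that is asymptotically normal under product-rate conditions.

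## 1 Introduction

People often take a treatment because they expect to benefit from it. Both potential outcomes then influence treatment, and the effect of treatment on the treated (ETT) may differ from the population average treatment effect (ATE), even in sign. A decision to extend the treatment to everyone depends on the effect among those who did not choose it.

Proxies offer one way to address such hidden confounding. Proximal causal inference identifies the ATE from two proxies of the confounder (Miao et al., 2018). Building on the control outcome calibration approach of Tchetgen Tchetgen (2014), Park et al. (2024) showed that one negative control outcome (NCO) suffices for the ETT if it is a proxy for the treatment-free potential outcome. Their Discussion names the loss of the ATE as a cost of using one proxy. It offers two remedies: a constant individual effect, or a second proxy for the potential outcome under treatment. The first rules out selection on gains, and the second gives up the economy of the method.

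The standard description of selection on gains is the Roy (1951) model and its generalizations. Without distributional assumptions, it is not identified from a single cross-section (Heckman and Honoré, 1990). Known routes to identification use instruments with large support (Heckman and Vytlacil, 2005), factor models with several measurements (Carneiro et al., 2003), or separable outcomes with a nonrandom cost (D'Haultfœuille and Maurel, 2013). Wu and Xin (2024) recover outcome distributions by a contraction argument, given the selection function and conditionally independent potential outcomes.

In this paper, we show that under selection on gains one proxy identifies the joint law of the two potential outcomes, together with the utility function that drives selection (Result 2). The outcome may be binary, polytomous or continuous, and the dependence between the potential outcomes is learned from the data. We then give a necessary and sufficient condition for an arbitrary model of the treatment mechanism to identify the ATE from one proxy (Result 3). We show that the selection-on-gains model cannot be enlarged without losing identification (Result 4), and that the choice of link matters only to second order (Result 5). Finally, we develop an estimator and illustrate the results in closed form.

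The argument draws on two existing ideas. Wu and Mao (2025) and Shahn and Madigan (2025) identify joint laws in unconfounded studies from a variable that is independent of one potential outcome given the other. Our Result 1 combines this device with the shadow-variable equation of D'Haultfœuille (2010) and Park et al. (2024). Recovering preferences from a positive eigenfunction is an idea from asset pricing (Hansen and Scheinkman, 2009; Ross, 2015; Escanciano et al., 2021), and our contraction proof follows the approach of Birkhoff (1957). The new step is to treat the passage from one potential outcome to the other as a Markov transition, whose version among the untreated can be recovered from its version among the treated.

## 2 Notation and Brief Review of Single Proxy Control

We observe $O=(Y,A,W,X)$, where $Y$ is a real outcome, $A$ a binary treatment, $W$ an NCO and $X$ a vector of covariates. The potential outcomes are $Y^0$ and $Y^1$. We call the law of $(Y^0,Y^1,A,W,X)$ the *full law*. The ATE is $\psi=E(Y^1-Y^0)$, which we assume exists. Define
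$$\pi(y_0,y_1,x)=\Pr(A=1\mid Y^0=y_0,Y^1=y_1,X=x),\qquad \rho=(1-\pi)/\pi .$$

**Assumption 1.** $Y=Y^A$ almost surely.

**Assumption 2.**

- (i) $W$ is unaffected by treatment, and $W\perp\!\!\!\perp (A,Y^1)\mid (Y^0,X)$.
- (ii) $0<\pi(Y^0,Y^1,X)<1$ almost surely.
- (iii) Given $A=0$ and $X=x$, for almost every $x$, an integrable $g(Y)$ whose conditional mean given $W$ is zero vanishes almost surely.

Condition (i) is stronger than the condition $W\perp\!\!\!\perp A\mid(Y^0,X)$ that Park et al. (2024) use for the ETT. It is the independence encoded by their Figures 2 and 3, and their Discussion adopts it when explaining why the ATE is not identified. Condition (ii) is positivity. Condition (iii) is the usual completeness condition.

Let $\omega(y,x)$ be the odds of treatment given $Y^0=y$ and $X=x$. Park et al. (2024) identify the ETT from
$$E\{A-(1-A)\omega(Y,X)\mid W,X\}=0,\qquad E(AY^0)=E\{(1-A)\omega(Y,X)Y\}.\tag{1}$$
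The ATE also requires the mean of $Y^1$ among the untreated.

In Sections 3.1–3.3 we fix a value of $X$ and suppress it. Every unknown function may depend on $X$ arbitrarily.

## 3 Identification of the Average Treatment Effect

### 3.1 Identification of the Joint Law among the Treated

Let $Q_a(dy_1\mid y_0)$ be the law of $Y^1$ given $Y^0=y_0$ and $A=a$. Write $Q_af(y)=\int f(y_1)Q_a(dy_1\mid y)$. The first result describes everything the proxy reveals. All proofs are in Supplementary Material B.

**Result 1.** *Suppose Assumptions 1–2 hold.*

*(i) If $E\{A|f(Y)|\}<\infty$, then $g=\omega\, Q_1f$ is the unique solution, integrable among the untreated, of*
$$E\{Af(Y)-(1-A)g(Y)\mid W\}=0.\tag{2}$$
*Hence $\omega$, $Q_1$ and the joint law of $(Y^0,Y^1)$ among the treated are identified.*

*(ii) A function $\pi$ with values in $(0,1)$ is the treatment mechanism of a full law that satisfies Assumptions 1–2 and generates the observed law if and only if*
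$$\omega(y_0)\int\rho(y_0,y_1)\,Q_1(dy_1\mid y_0)=1\quad\text{for almost every }y_0.\tag{3}$$
*That full law is then unique, and*
$$Q_0(dy_1\mid y_0)=\omega(y_0)\rho(y_0,y_1)\,Q_1(dy_1\mid y_0).\tag{4}$$

With $m(y)=\int y_1\,Q_0(dy_1\mid y)$, the ATE is
$$\psi=E(AY)+E\big[(1-A)\{m(Y)-Y-\omega(Y)Y\}\big].\tag{5}$$
Without further restrictions, $Q_0$ can be any kernel equivalent to $Q_1$, so $m$ is not identified.

### 3.2 Identification via Selection on Gains

By a *link* we mean a twice continuously differentiable distribution function $F:\mathbb R\to(0,1)$ such that $L=\operatorname{logit}F$ satisfies $L'\ge\kappa$ for some $\kappa>0$. The logistic, probit and complementary log-log links qualify.

**Assumption 3 (selection on gains).** For a known link $F$, an unknown measurable real function $u$ and an unknown constant $c$,
$$\pi(y_0,y_1)=F\{t(y_0,y_1)\},\qquad t(y_0,y_1)=u(y_1)-u(y_0)-c.\tag{6}$$

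This holds if a unit is treated exactly when $u(Y^1)-u(Y^0)>c+\epsilon$, where $\epsilon\sim F$ is independent of the potential outcomes. One may read $\epsilon$ as an idiosyncratic cost, or as noise in the decision maker's assessment of the gain. Its location and scale need not be known, since $c$ and $u$ absorb them. The utility $u$ need not be smooth, monotone or bounded.

Let $\bar L(t)=1+\max_{0\le h\le1}L'(t+h)$. This equals 2 for the logistic link and is at most $4+|t|$ for the probit link.

**Assumption 4.**

- (i) There are no two disjoint sets $B_1,B_2$ with $\Pr(Y^0\in B_j)>0$ and $\Pr(Y^1\in B_j\mid Y^0\in B_j)=1$ for $j=1,2$.
- (ii) For some probability measure $\mu$ equivalent to the law of $Y^0$, the kernel $Q_0$ has a $\mu$-density $q_0$ with
$$\iint\big[\bar L\{t(y_0,y_1)\}\,q_0(y_0,y_1)\big]^2\,\mu(dy_0)\,\mu(dy_1)<\infty.\tag{7}$$

The measure $\mu$ need not be known. Assumption 4 holds automatically for a categorical outcome when every pair of levels has positive probability. For unbounded outcomes, condition (ii) is a form of regression to the mean. It holds in the classical Roy model with normal outcomes, linear utility and a probit link whenever the slope of $Y^1$ on $Y^0$ lies in $(-1,1)$; see Supplementary Material A.1. Section 5 shows that condition (ii) cannot simply be dropped.

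We now state our main result.

**Result 2.** *Two full laws that satisfy Assumptions 1–4 with the same link and generate the same observed law are equal. In particular, the joint law of $(Y^0,Y^1)$, the ATE, the effect on the untreated and the distribution of $Y^1-Y^0$ are identified. So are $c$ and, up to an additive constant, $u$.*

The reason is easiest to see for a categorical outcome. Take two candidates $(u,c)$ and $(u',c')$ with $c'\ge c$, and consider the level $y_0$ at which $u'-u$ is largest. The second candidate makes treatment weakly less likely for every unit at that level, whatever its value of $Y^1$. By (3), both candidates must reproduce the same odds $\omega(y_0)$, so they agree there. This forces $c'=c$ and makes $u'-u$ constant. For a general outcome, the proof uses (7) to show that the largest value of $u'-u$ is attained with positive probability.

For the logistic link the solution has a familiar form. Put $\phi=e^{-u}$ and $\lambda=e^{-c}$, so that $\rho(y_0,y_1)=\phi(y_1)/\{\lambda\phi(y_0)\}$. Then (3) reads $\omega\,Q_1\phi=\lambda\phi$, so $\phi$ is a positive eigenfunction of an identified operator. If $E\phi(Y)<\infty$, Result 1 shows that this is equivalent to
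$$E\big[\phi(Y)\{A-\lambda(1-A)\}\mid W\big]=0.\tag{8}$$
The ATE then follows from (5), with $m(y)=\int y_1\phi(y_1)Q_1(dy_1\mid y)/Q_1\phi(y)$.

### 3.3 A Characterization of the Identifying Selection Models

We next ask which other restrictions on $\pi$ would serve. Fix a nondegenerate probability measure $\mu$ with a finite mean. Call a full law *regular* if it satisfies Assumptions 1–2, the density of $(Y^0,Y^1)$ with respect to $\mu\otimes\mu$ is bounded away from 0 and $\infty$, and $\pi$ is bounded away from 0 and 1.

A *selection model* is any set $\Pi$ of functions $\pi$, each bounded away from 0 and 1. We do not distinguish functions that agree almost everywhere. The model *identifies* a quantity if any two regular laws with mechanisms in $\Pi$ and the same observed law give it the same value.

Two distinct mechanisms $\pi,\pi'$ *interlace* if there is $C<\infty$ such that, for almost every $y_0$,
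$$C^{-1}\!\int(\pi-\pi')^-\,\mu(dy_1)\le\int(\pi-\pi')^+\,\mu(dy_1)\le C\!\int(\pi-\pi')^-\,\mu(dy_1).$$
For a categorical outcome, this says that every nonzero row of the matrix $\pi-\pi'$ changes sign. Write $\operatorname{osc}(f)=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$.

**Result 3.** *For any selection model $\Pi$, the following are equivalent:*

- *(a) $\Pi$ identifies the ATE;*
- *(b) $\Pi$ identifies the full law;*
- *(c) no two members of $\Pi$ interlace.*

*Suppose moreover that, for a link $F$ and a set $\mathcal G$ of pairs of bounded functions,*
$$\Pi=\big\{F\{v(y_1)-u(y_0)-c\}:(u,v)\in\mathcal G,\ c\in\mathbb R\big\}.\tag{9}$$
*Then (a)–(c) are equivalent to*
$$\operatorname{osc}(v-v')\le\operatorname{osc}(u-u')\quad\text{for all }(u,v),(u',v')\in\mathcal G.\tag{10}$$

For example, let $u$ be arbitrary and $v=\theta u$ with $\theta$ known. This model identifies the ATE **if and only if $|\theta|\le1$**, whatever the link. The value $\theta=1$ is selection on gains, $\theta=0$ is selection on $Y^0$ alone, and $\theta=-1$ is selection on the total $u(Y^0)+u(Y^1)$. When $|\theta|>1$, there are laws at which even the perfect proxy $W=Y^0$ fails.

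The next result shows that these models always fit the data, and gives an algorithm. For bounded $v$, let $\Gamma v(y_0)$ be the unique number $z$ that solves
$$\omega(y_0)\int\exp[-L\{v(y_1)-z\}]\,Q_1(dy_1\mid y_0)=1.$$
By Result 1, the map $\Gamma$ is identified.

**Result 4.** *Let $\Phi$ map bounded functions to bounded functions, with $\operatorname{osc}(\Phi u-\Phi u')\le\operatorname{osc}(u-u')$. Let $\Pi_\Phi$ be model (9) with $\mathcal G=\{(u,\Phi u):u\text{ bounded}\}$.*

*(i) The observed law of any regular full law is generated by exactly one regular full law with mechanism in $\Pi_\Phi$. From any bounded starting point, the iteration $u_{n+1}=\Gamma\Phi u_n$ converges geometrically in $\operatorname{osc}$ to its $u$.*

*(ii) No selection model strictly larger than $\Pi_\Phi$ identifies the ATE.*

Thus, among regular laws, selection on gains adds no testable restriction to Assumption 2. It is saturated in the sense of Robins et al. (2000), relative to that assumption. If $\theta$ is only known to lie in a set $\Theta\subseteq[-1,1]$, the values of the ATE computed for $\theta\in\Theta$ form its sharp identified set.

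Result 4 also implies that the data cannot choose the link. The effect of that choice is of second order in the strength of confounding by $Y^0$, which is itself identified.

**Result 5.** *Consider a regular law for which $\omega$ and $dQ_1/d\mu$ lie in $[1/C,C]$. Let $\psi_F$ be the ATE given by Result 4 with $\Phi u=u$ and link $F$. For any two links,*
$$|\psi_F-\psi_{\tilde F}|\le C'\{\operatorname{osc}(\log\omega)\}^2,$$
*where $C'$ depends only on the links, $C$ and $\int|y|\,d\mu$.*

### 3.4 Semiparametric Efficiency Theory

We now restore $X$ and take the logistic link. Below, $\omega,\phi,m$ are evaluated at $(Y,X)$, $\lambda$ at $X$, and $b_j$ at $(W,X)$. We normalize $\phi$ by $E(\phi\mid X)=1$. The function $\omega$ solves (1), and Result 1 gives
$$E[\phi\{A-(1-A)\lambda\}\mid W,X]=0,\qquad E[\phi\{AY-(1-A)\lambda m\}\mid W,X]=0.\tag{11}$$
Let $Tb(y,x)=E\{b(W,X)\mid Y=y,X=x,A=0\}$, and put
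$$D=A(Yb_1+b_2)-(1-A)\lambda(mb_1+b_2).$$

**Assumption 5.** The potential outcomes are bounded, $\phi$ and $\lambda$ are bounded away from 0 and $\infty$, and there are bounded bridge functions $b_0,b_1,b_2$ with
$$Tb_0(y,x)=y,\qquad Tb_1=\frac1{\lambda\phi},\qquad E(D\mid Y,X)=0,\qquad E\{(1-A)\phi D\mid X\}=0.\tag{12}$$

Here $b_0$ is the bridge function of Park et al. (2024). For regular laws, the last two equations hold once $Tb_2$ equals a specific function, constructed in Supplementary Material A.2. If $Y$ and $X$ are also categorical, all three bridge functions exist automatically.

With $\eta=(\omega,\phi,\lambda,m,b_0,b_1,b_2)$, define
$$S(O;\eta)=\{A-(1-A)\omega\}(Y-b_0)+(1-A)(m-Y)+\phi D.$$
Let $\|\cdot\|$ be the $L_2$ norm. For $\omega$, $m$ and $Tb_j$, which are evaluated only on untreated units, the norm includes the factor $1-A$. For a candidate $\tilde\eta$, set $d=\|\tilde\phi-\phi\|+\|\tilde\lambda-\lambda\|$, $d_j=\|T(\tilde b_j-b_j)\|$ and
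$$R(\tilde\eta)=\|\tilde\omega-\omega\|\,d_0+(\|\tilde m-m\|+d)(d+d_1+d_2).$$

**Result 6.** *Suppose Assumptions 1–5 hold with the logistic link.*

*(i) For bounded $\tilde\eta$, we have $|E\,S(O;\tilde\eta)-\psi|\le C\,R(\tilde\eta)$, where $C$ depends only on the bounds.*

*(ii) Suppose $Y,W,X$ are categorical, $Y$ and $W$ have equally many levels, and all cells of $O$ and of $(Y^0,Y^1,X)$ have positive probability. Then $S(O;\eta)-\psi$ is the efficient influence function for $\psi$.*

## 4 A Semiparametric Estimator

We use cross-fitting (Chernozhukov et al., 2018). Split $N$ independent copies of $O$ into a fixed number of folds $\mathcal I_1,\dots,\mathcal I_K$ of equal size. Let $\hat\eta^{(-k)}$ be an estimator computed outside $\mathcal I_k$, for instance from the moment equations (1), (11) and (12). For $i\in\mathcal I_k$, put $\hat S_i=S(O_i;\hat\eta^{(-k)})$, and define
$$\hat\psi=\frac1N\sum_{i=1}^N\hat S_i,\qquad\hat\sigma^2=\frac1N\sum_{i=1}^N(\hat S_i-\hat\psi)^2 .$$

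**Assumption 6.** For each $k$:

- (i) (*Boundedness*) $\hat\eta^{(-k)}$ is bounded by a fixed constant with probability tending to one.
- (ii) (*Consistency*) Each component of $\hat\eta^{(-k)}$ converges in probability, in $\|\cdot\|$, to the corresponding component of $\eta$.
- (iii) (*Product rates*) $R(\hat\eta^{(-k)})=o_P(N^{-1/2})$.

**Result 7.** *Under Assumptions 1–6 with the logistic link, $\sqrt N(\hat\psi-\psi)$ converges in distribution to a centered normal law with variance $\operatorname{Var}S(O;\eta)$, and $\hat\sigma^2$ is consistent for this variance.*

In the setting of Result 6(ii), $\eta$ is a smooth function of the cell probabilities, so plug-in estimators satisfy Assumption 6. For continuous outcomes, Assumption 6 is a high-level condition that we have not verified for a particular learner.

## 5 Illustration

**Binary outcome and proxy.** Let $P_a$ be the matrix with entries $\Pr(W=w,Y=y,A=a)$, with rows indexed by $w$. The operator $\omega Q_1$ is the matrix $M=P_0^{-1}P_1$, and its largest eigenvalue is
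$$\lambda=\tfrac12\Big\{M_{00}+M_{11}+\sqrt{(M_{00}-M_{11})^2+4M_{01}M_{10}}\Big\}.$$
Under the logistic link, (4) gives $m(0)=1-M_{00}/\lambda$ and $m(1)=M_{11}/\lambda$. Since $\omega(j)=M_{j0}+M_{j1}$, formula (5) gives the ATE in closed form.

Suppose that treatment helps 20% of a population and harms 40%, with the rest split equally between the two unaffected types. These groups are treated with probabilities 0.9, 0.1 and 0.5, respectively. Let $W$ report $Y^0$ correctly with probability 0.8. Then
$$P_0=\begin{pmatrix}.096&.092\\.024&.368\end{pmatrix},\quad P_1=\begin{pmatrix}.088&.164\\.052&.116\end{pmatrix},\quad M=\begin{pmatrix}5/6&3/2\\2/23&5/23\end{pmatrix},$$
with $\lambda=1$ and $\phi\propto(9,1)$. Three analyses of this observed law give the following values.

| Analysis | Reported ATE |
|---|---|
| Single proxy ETT, equated with the ATE | $+0.333$ |
| Selection on $Y^0$ alone | $+0.086$ |
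| Selection on gains | $-0.200$ |

The true ATE is $-0.2$, so the first two analyses give the wrong sign.

**Normal outcome.** Let $Y^0\mid A=a\sim N(\mu_a,\tau^2)$ and $Q_1(\cdot\mid y)=N(\alpha+\beta y,\sigma^2)$ with $|\beta|<1$. Let $W$ be $Y^0$ plus independent normal noise. Then $\log\omega$ is linear with slope $(\mu_1-\mu_0)/\tau^2$, and $\phi(y)=e^{-\gamma y}$ solves $\omega Q_1\phi=\lambda\phi$ for
$$\gamma=\frac{\mu_0-\mu_1}{\tau^2(1-\beta)}.$$
It follows that $Q_0(\cdot\mid y)=N(\alpha+\beta y-\gamma\sigma^2,\sigma^2)$, which satisfies Assumption 4. The effect on the untreated is
$$\alpha-(1-\beta)\mu_0-\gamma\sigma^2 .$$
The last term corrects for confounding by $Y^1$, and it is obtained without an instrument.

This example also shows why a tail condition is needed. Suppose $\beta\ne0$, and put
$$y_*=\frac{\alpha-\gamma\sigma^2}{1-\beta},\qquad h(y)=\exp\Big\{\frac{(1-\beta^2)(y-y_*)^2}{2\sigma^2}\Big\}.$$
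A Gaussian integral gives $Q_0h=h/|\beta|$, so $\phi h$ is a second positive eigenfunction. It corresponds to a full law with $m(y)=y_*+(y-y_*)/\beta$, whose ATE is different unless $\mu_0=y_*$. Assumption 4(ii) excludes this solution. Hansen and Scheinkman (2009) resolve the analogous multiplicity in asset pricing by a stability condition.

## 6 Discussion and Possible Extensions

One proxy suffices for the ATE under selection on gains, and it also identifies the joint law of the potential outcomes, which randomization alone does not. The proxy supplies the transition from $Y^0$ to $Y^1$ among the treated. The use of one utility scale for both outcomes then determines the transition among the untreated.

These conclusions rest on substantive assumptions. Assumption 2(i) is a cross-world condition, and it fails if $W$ predicts the response to treatment beyond $Y^0$ and $X$. Assumption 3 requires the unobserved cost to be independent of the potential outcomes given $X$, and Result 4 shows that regular data cannot check it. We therefore suggest reporting the ATE over a range of $\theta$. If larger outcomes are known to be preferred, the recovered $u$ should be increasing, which does provide a check.

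Three problems remain open. The first is to find primitive conditions for Assumption 6 with continuous outcomes. The second is efficient estimation when the proxy is richer than the outcome. The third is to extend the results to more than two treatment levels.

## Supplementary Material

## A Details of the Main Paper

### A.1 Assumption 4 in Normal Models

Here $C$ denotes a constant that may change from line to line. Suppose that $(Y^0,Y^1)$ has a positive Lebesgue density, which gives condition (i), and that $\bar L(t)\le C(1+|y_0|+|y_1|)$. Suppose also that the Lebesgue density $p$ of $Q_0$ satisfies
$$p(y_1\mid y_0)\le C\exp[-\{y_1-z(y_0)\}^2/(2\sigma^2)],\qquad |z(y_0)|\le\bar\beta|y_0|+C,\qquad\bar\beta<1.\tag{13}$$
Take $\mu(dy)=e^{-|y|}dy/2$. The integral in (7) is
$$\iint\bar L(t)^2\,p^2\,e^{|y_1|-|y_0|}\,dy_1\,dy_0\le C\int(1+y_0^2)\,e^{-(1-\bar\beta)|y_0|}\,dy_0<\infty .$$
This covers the normal example of Section 5.

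For the classical Roy model, let $(Y^0,Y^1)$ be nondegenerate normal with $Y^1\mid Y^0\sim N(\alpha+\beta Y^0,\sigma^2)$ and $|\beta|<1$. Let $u(y)=\gamma y$ with $\gamma>0$, and take the probit link. The normal hazard $H$ satisfies $0<H'<1$ and $0<H(t)\le1+t^+$. Hence the second derivative of $-\log p$ in $y_1$ lies in $[\sigma^{-2},\sigma^{-2}+\gamma^2]$. This gives the first bound in (13), with $z$ the mode of $p(\cdot\mid y_0)$.

The mode solves $z=\alpha+\beta y_0-\gamma\sigma^2H\{\gamma(z-y_0)-c\}$. Therefore
$$\min(\beta y_0,\beta'y_0)-C\le z\le\beta y_0+C,\qquad\beta'=\frac{\beta+\gamma^2\sigma^2}{1+\gamma^2\sigma^2}\in(-1,1),$$
which gives the second bound.

### A.2 Existence of the Bridge Functions

Fix $X$ and consider a regular law with bounded outcomes, so that $\varepsilon\le q_0\le1/\varepsilon$ for some $\varepsilon>0$. Let $\nu(dy)=\Pr(Y\in dy,A=0)$, and define the signed measure
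$$\zeta(B)=E\big[(1-A)\{Y^1-m(Y^0)\}1(Y^1\in B)\big].$$
It has total mass zero and a bounded $\mu$-density.

Because $q_0\ge\varepsilon$, the total variation of $\zeta Q_0^n$ is at most $(1-\varepsilon)^n$ times that of $\zeta$. Because $q_0\le1/\varepsilon$, the densities of $\zeta Q_0^n$ also decay geometrically in supremum norm. Hence $\xi=\sum_{n\ge0}\zeta Q_0^n$ has a bounded density $g$ with respect to $\nu$. It has total mass zero and satisfies $\xi=\xi Q_0+\zeta$.

These two properties are exactly identity (17) below with $h_2=g-m$. So the last two equations in (12) hold if $Tb_1=1/(\lambda\phi)$ and $Tb_2=(g-m)/(\lambda\phi)$. For categorical $Y$, Assumption 2(iii) says that no nonzero function of $Y$ is orthogonal to $\{Tb:b\text{ bounded}\}$. That set therefore contains every function of $Y$.

## B Proofs

### B.1 Proof of Result 1

By Assumption 2(i),
$$E\{Af(Y^1)\mid Y^0,W\}=\Pr(A=1\mid Y^0)\,Q_1f(Y^0)=E\{(1-A)\,\omega(Y^0)\,Q_1f(Y^0)\mid Y^0,W\}.$$
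Taking expectations given $W$ proves (2). The same identity for $|f|$ gives integrability, and Assumption 2(iii) gives uniqueness. The choice $f=1$ identifies $\omega$, and indicators of rational half-lines then identify $Q_1$.

Write $\Pr(Y\in dy,W\in dw,A=0)=\nu(dy)\,G(dw\mid y)$. By Assumption 2(i), the full law restricted to $A=1$ is
$$\nu(dy_0)\,\omega(y_0)\,Q_1(dy_1\mid y_0)\,G(dw\mid y_0).\tag{14}$$
This proves (i).

The restriction to $A=0$ is $\rho(y_0,y_1)$ times (14). Its $(y_0,w)$-marginal equals $\nu G$ exactly when (3) holds. This proves necessity, uniqueness and (4). Conversely, if (3) holds, these two measures define a probability law with the given observed law and mechanism $\pi$. That law satisfies Assumption 2(i)–(ii) by construction, and Assumption 2(iii) involves only the observed law. ∎

### B.2 Proof of Result 2

Let the two laws have parameters $(u,c)$ and $(u',c')$, labeled so that $\delta=c'-c\ge0$. By Result 1 they share $\omega$, $Q_1$ and the law of $Y^0$. Let $\mu$, $t$ and $q_0$ belong to the first law. Put
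$$r=u'-u,\qquad\Delta(y_0,y_1)=r(y_1)-r(y_0)-\delta .$$

*Step 1: an inequality for each $y_0$.* By (4), the density of $Q_0'$ with respect to $Q_0$ is $\ell=\exp\{L(t)-L(t+\Delta)\}$. Both are probability kernels, so $\int(\ell-1)^+dQ_0=\int(1-\ell)^+dQ_0$ for almost every $y_0$.

If $\Delta\le0$, then $\ell-1\ge L(t)-L(t+\Delta)\ge\kappa|\Delta|$. If $\Delta>0$, then
$$0<1-\ell\le\min\{1,L(t+\Delta)-L(t)\}\le\bar L(t)\min(1,\Delta).$$
Hence
$$\kappa\int\Delta^-\,Q_0(dy_1\mid y_0)\le\int\bar L(t)\min(1,\Delta^+)\,Q_0(dy_1\mid y_0).\tag{15}$$

*Step 2: the essential supremum of $r$ is attained.* For real $z$, let $B=\{r>z\}$ and $f=\min\{1,(r-z)^+\}$. Since $\delta\ge0$, for $y_0\in B$ and every $y_1$ we have
$$f(y_0)\le f(y_1)+\Delta^-,\qquad\min(1,\Delta^+)\le f(y_1).$$
Integrate the first inequality against $Q_0$, and then apply (15) and the second inequality. For almost every $y_0\in B$, this gives
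$$f(y_0)\le\int_B V(y_0,y_1)f(y_1)\,\mu(dy_1),\qquad V=\{1+\bar L(t)/\kappa\}\,q_0 .$$
By the Cauchy–Schwarz inequality,
$$\int f^2d\mu\le\int f^2d\mu\cdot\iint_{B\times B}V^2\,d\mu\,d\mu .$$
By (7), $V$ is square integrable. So there is $\varepsilon>0$, not depending on $z$, such that the double integral is below one whenever $\mu(B)<\varepsilon$. In that case $f=0$ almost everywhere, and so $\mu(B)=0$.

Thus $\mu(r>z)$ never lies in $(0,\varepsilon)$. It tends to zero as $z\to\infty$, so $\bar r=\operatorname{ess\,sup}r$ is finite. Letting $z\uparrow\bar r$ shows that $B_1=\{r=\bar r\}$ has $\mu(B_1)\ge\varepsilon$.

*Step 3: conclusion.* For $y_0\in B_1$, we have $\Delta\le0$ for $\mu$-almost every $y_1$. By (15), $r(y_1)=\bar r+\delta$ almost surely under $Q_0(\cdot\mid y_0)$, for almost every such $y_0$. Hence $\delta=0$ and $Q_0(B_1\mid y_0)=1$. The kernels $Q_0$, $Q_0'$ and $Q_1$ are equivalent, so $\Pr(Y^1\in B_1\mid Y^0\in B_1)=1$ under both laws.

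Because $\delta=0$, we may exchange the two laws and repeat the argument. It shows that $B_2=\{r=\operatorname{ess\,inf}r\}$ has positive probability and that $\Pr(Y^1\in B_2\mid Y^0\in B_2)=1$. By Assumption 4(i), $B_1$ and $B_2$ intersect, so $r$ is almost everywhere constant. The two mechanisms therefore agree, and by Result 1(ii) so do the full laws. ∎

### B.3 Proof of Result 3

*(c) implies (b).* Two regular laws with the same observed law share $\omega$ and $q_1=dQ_1/d\mu$. Subtracting their versions of (3) gives
$$\int(\pi-\pi')\frac{q_1}{\pi\pi'}\,\mu(dy_1)=0.$$
The weight $q_1/(\pi\pi')$ is bounded away from 0 and $\infty$, so $\pi$ and $\pi'$ are equal or interlace. Under (c) they are equal, and Result 1(ii) applies.

*(b) implies (a).* This is immediate.

*(a) implies (c).* Suppose $\pi$ and $\pi'$ interlace, and put $d=\rho'-\rho$. Let $\mathcal S$ be the set of $y_0$ with $\int|d|\,\mu(dy_1)>0$, which has positive measure. Let $e(y)=2+\tanh y$. For $j\in\{0,1\}$ and $y_0\in\mathcal S$, define a $\mu$-density in $y_1$ by
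$$q^{(j)}\propto e(y_1)^j\,1(d>0)+a_j(y_0)\,e(y_1)^{-j}\,1(d\le0),\qquad a_j=\frac{\int d^+e^j\,d\mu}{\int d^-e^{-j}\,d\mu}.$$
Outside $\mathcal S$, set $q^{(j)}=1$. By interlacing, $q^{(j)}$ is bounded away from 0 and $\infty$. By construction, $\int d\,q^{(j)}\,\mu(dy_1)=0$.

On $\mathcal S$, the quantity $J_j(y_0)=\int y_1\,d\,q^{(j)}\,\mu(dy_1)$ is a positive multiple of the difference between the means of the normalized measures $d^+e^j\mu$ and $d^-e^{-j}\mu$. Suppose $J_0(y_0)=0$. The two measures for $j=0$ are then mutually singular with equal means, so they are not both point masses. Since $e$ is strictly increasing, passing to $j=1$ raises the first mean and lowers the second, at least one strictly. So $J_1(y_0)>0$.

Hence, for some $j$, the bounded function $J_j$ is nonzero on a set of positive measure. One of $s=1$ and $s=2+\operatorname{sign}J_j$ then satisfies $\int J_js\,d\mu\ne0$.

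Now take $Q_1=q^{(j)}\mu$, $\omega=1/\int\rho\,dQ_1$ and $W=Y^0$. Take $\nu\propto(s/\omega)\mu$, scaled so that $\int(1+\omega)\,d\nu=1$. Both $\rho$ and $\rho'$ satisfy (3), so the construction in B.1 yields two regular laws with the same observed law. Their ATEs differ by $\int\omega J_j\,d\nu\ne0$.

*Equivalence with (10).* For two members of (9), put $a=u-u'+c-c'$ and $b=v-v'$. By the mean value theorem, $\pi-\pi'$ equals $b(y_1)-a(y_0)$ times a factor bounded away from 0 and $\infty$.

Suppose $\operatorname{osc}(b)>\operatorname{osc}(a)$. Choose $c-c'$ so that the essential range of $a$ lies in a compact subset of $(\operatorname{ess\,inf}b,\operatorname{ess\,sup}b)$. Both integrals in the definition of interlacing are then bounded away from zero, so the pair interlaces.

Suppose instead that $\operatorname{osc}(b)\le\operatorname{osc}(a)$. If $b$ is constant, then $\pi-\pi'$ has one sign for each $y_0$, and the pair cannot interlace. Otherwise, either $\operatorname{ess\,sup}a\ge\operatorname{ess\,sup}b$ or $\operatorname{ess\,inf}a\le\operatorname{ess\,inf}b$. By symmetry, assume the former. For each $\varepsilon>0$, on a set of $y_0$ of positive measure,
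$$\int\{b-a(y_0)\}^+d\mu\le\varepsilon,\qquad\int\{b-a(y_0)\}^-d\mu\ge\operatorname{ess\,sup}b-\int b\,d\mu-\varepsilon .$$
Since $\operatorname{ess\,sup}b>\int b\,d\mu$, the pair does not interlace. ∎

### B.4 Proof of Result 4

Choose $C$ with $\omega,q_1\in[1/C,C]$. For bounded $v$, the function $H(z)=\int e^{-L(v-z)}d\mu$ satisfies $(\log H)'\ge\kappa$. The same holds with $Q_1$ in place of $\mu$, so $\Gamma v$ is well defined. Since $H\{\Gamma v(y_0)\}\in[C^{-2},C^2]$, we have
$$\operatorname{osc}(\Gamma v)\le b_*:=4\kappa^{-1}\log C\quad\text{for every bounded }v.$$

Fix $b>0$ and suppose $\operatorname{osc}(v),\operatorname{osc}(v')\le b$. The equation defining $\Gamma v$ places $v(y_1)-\Gamma v(y_0)$ within $b$ of $L^{-1}\{\log\omega(y_0)\}$. So this index, and the corresponding one for $v'$, lie in a compact interval $I$ that depends only on $b$, $C$ and $F$. On $I$, the function $L'e^{-L}$ is bounded away from 0 and $\infty$.

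Subtracting the two defining equations and applying the mean value theorem gives
$$\Gamma v(y_0)-\Gamma v'(y_0)=\int\{v(y_1)-v'(y_1)\}\,\tilde q(y_0,y_1)\,\mu(dy_1).$$
Here $\tilde q(y_0,\cdot)$ is a probability density bounded below by some $\varepsilon=\varepsilon(b,C,F)>0$. Removing the common part $\varepsilon\mu$ yields
$$\operatorname{osc}(\Gamma v-\Gamma v')\le(1-\varepsilon)\operatorname{osc}(v-v').\tag{16}$$

Both $\Phi$ and $\Gamma$ are well defined modulo constants. Take $b=b_*+\operatorname{osc}(\Phi0)$. Then $\Gamma\Phi$ maps every bounded function into $\{u:\operatorname{osc}(u)\le b_*\}$, which is a complete metric space modulo constants. By (16), it is a contraction there.

Banach's theorem gives a unique fixed point modulo constants, together with geometric convergence. The fixed-point equation $\Gamma\Phi u=u+c$ is exactly (3) for the mechanism $F\{\Phi u(y_1)-u(y_0)-c\}$. The law supplied by Result 1(ii) is regular because this mechanism is bounded away from 0 and 1. This proves (i).

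For (ii), let $\pi^\dagger\notin\Pi_\Phi$. Consider the regular law with $(Y^0,Y^1)\sim\mu\otimes\mu$, $W=Y^0$ and mechanism $\pi^\dagger$. By (i), a different regular law with mechanism in $\Pi_\Phi$ has the same observed law. So no model containing $\Pi_\Phi$ and $\pi^\dagger$ identifies the full law. By Result 3, none identifies the ATE. ∎

### B.5 Proof of Result 5

It suffices to compare $F$ with the logistic link, whose quantities we mark with a star. Put $s=\operatorname{osc}(\log\omega)\le2\log C$, and let $\Gamma u=u+c$. Since $\Gamma0=-L^{-1}(\log\omega)$, inequality (16) gives
$$\operatorname{osc}(u)\le(1-\varepsilon)\operatorname{osc}(u)+s/\kappa.$$
Hence $\operatorname{osc}(u)=O(s)$.

The index $t$ lies in the compact interval $I$, and so does its $\mu\otimes\mu$-mean, which is $-c$. With $\tilde u=L'(-c)\,u$, Taylor's theorem gives, uniformly,
$$L(t)=L(-c)+\tilde u(y_1)-\tilde u(y_0)+O(s^2).$$
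Now $\Gamma^*v=-\log(\omega\,Q_1e^{-v})$. Substituting the expansion into (3) shows that $\operatorname{osc}(\Gamma^*\tilde u-\tilde u)=O(s^2)$. Applying (16) to $\Gamma^*$ then gives $\operatorname{osc}(\tilde u-u^*)=O(s^2)$.

By (4), $\log(dQ_0/dQ_0^*)$ has oscillation $O(s^2)$ in $y_1$. Both are probability kernels, so $dQ_0/dQ_0^*=1+O(s^2)$. The claim follows from (5). ∎

### B.6 Proof of Result 6

Write $E_0(Z)=E\{(1-A)Z\}$. For a candidate $\tilde\eta$, let $\tilde h_j=\lambda\phi\,T\tilde b_j$, evaluated at $(Y^0,X)$. Let $h_j$ be its true value, so that $h_1=1$. For a function $r(y,x)$, write $r_a=r(Y^a,X)$.

By Assumptions 2(i) and 3, any bounded function $Z$ of $(Y^0,Y^1,W,X)$ satisfies
$$E\{A\,\phi(Y^1,X)Z\}=E_0\{\lambda\,\phi(Y^0,X)Z\}.$$
Using also $E\{b(W,X)\mid Y^0,Y^1,A,X\}=Tb(Y^0,X)$, we obtain for bounded $r(y,x)$ and $l(x)$
$$E(r\phi D)=E_0\{(r_1-r_0)(Y^1+h_2)\},\qquad E_0(l\phi D)=-E_0\{l\,(Y^1+h_2)\}.$$
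So the last two equations in (12) are equivalent to
$$E_0\{(r_1-r_0-l)(Y^1+h_2)\}=0\quad\text{for all bounded }r,l.\tag{17}$$

*Proof of (i).* Take $r=\tilde\phi/\phi$, $l=\tilde\lambda/\lambda-1$ and $e=(1+l)r_0$. The same identities give
$$E(\tilde\phi\tilde D)=E_0\{(r_1-e)(Y^1\tilde h_1+\tilde h_2)\}+E_0\{e\tilde h_1(m-\tilde m)\}.$$
Since $r_1-e=(r_1-r_0-l)-l(r_0-1)$, identity (17) yields
$$E_0\{(r_1-e)(Y^1+h_2)\}=-E_0\{l(r_0-1)(m+h_2)\}.$$
The first term of $S(O;\tilde\eta)$ has mean $E\{A(Y^1-Y^0)\}+E_0\{(\tilde\omega-\omega)T(\tilde b_0-b_0)\}$. The second has mean $E_0(Y^1-Y^0)+E_0(\tilde m-m)$. Adding the three terms,
$$\begin{aligned}E\,S(O;\tilde\eta)-\psi={}&E_0\{(\tilde\omega-\omega)\,T(\tilde b_0-b_0)\}+E_0\{(\tilde m-m)(1-e\tilde h_1)\}\\&+E_0\big[(r_1-e)\{Y^1(\tilde h_1-1)+\tilde h_2-h_2\}\big]-E_0\{l(r_0-1)(m+h_2)\}.\end{aligned}$$
Because $\rho$ is bounded, $E_0\{(r_1-1)^2\}=E\{A\rho(r_1-1)^2\}\le C\|\tilde\phi-\phi\|^2$. Applying the Cauchy–Schwarz inequality to each term proves (i).

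*Proof of (ii).* In each stratum of $X$, the matrix $P_0$ of Section 5 is invertible by completeness, and $M=P_0^{-1}P_1$ has positive entries. Both properties persist for nearby observed laws. For each such law, $M$ defines $\omega$ and $Q_1$, and (14) with $Q_0=Q_1$ gives a regular full law that generates it. By Result 4, the model therefore contains a neighborhood of the observed law in the probability simplex.

On this neighborhood $\eta$ is a smooth function of the cell probabilities. Indeed, the Perron root of $M$ is simple, the system for $\xi$ in A.2 is nonsingular on measures of mass zero, and $T$ is invertible.

Let $P_\epsilon$ be a smooth path through the true law. Apply (i) under $P_\epsilon$, with the true $\eta$ as the candidate. This gives $\psi(P_\epsilon)=E_{P_\epsilon}S(O;\eta)+O(\epsilon^2)$, so $S(O;\eta)-\psi$ is an influence function. The tangent space contains all mean-zero functions, so it is the efficient one. ∎

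### B.7 Proof of Result 7

Condition on the data outside $\mathcal I_k$, and work on the event in Assumption 6(i). Put $Z_i=\hat S_i-S(O_i;\eta)$ for $i\in\mathcal I_k$.

By Result 6(i) and Assumption 6(iii), the conditional mean of $Z_i$ is $o_P(N^{-1/2})$. Since $S$ is a polynomial in bounded quantities, Assumption 6(ii) shows that the conditional second moment of $Z_i$ is $o_P(1)$. Chebyshev's inequality then gives $N^{-1/2}\sum_{i\in\mathcal I_k}Z_i=o_P(1)$. Summing over the folds,
$$\sqrt N(\hat\psi-\psi)=N^{-1/2}\sum_{i=1}^N\{S(O_i;\eta)-\psi\}+o_P(1),$$
and the central limit theorem applies. Markov's inequality gives $N^{-1}\sum_iZ_i^2=o_P(1)$, so $\hat\sigma^2$ is consistent by the law of large numbers. ∎
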